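# When Is LoRA a Mask? Localization of Low-Rank Adapters in a Nonlinear Teacher–Student Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is often run at a rank far below that of the update a new task requires. We determine how the adapter spends this rank in a two-task teacher–student layer with Gaussian inputs, population loss, orthogonal output directions and no spare units. The units are either leaky ReLUs, including the ReLU, or normalized units with a smooth increasing nonlinearity. When different teacher units are orthogonal, every second-order stationary point of rank-$L$ LoRA is a mask: it rewrites exactly $L$ units and leaves all the others unchanged. For leaky ReLUs with positive slope, gradient flow on both factors converges to such a mask from almost every initialization. If the units are equivalent, forgetting is then exactly linear in the rank. For $L\ll M$, where $M$ is the width, it exceeds that of full fine-tuning at matched transfer by a factor of order $M/L$. For random teachers whose width is proportional to the input dimension $N$, we compute the optimal transfer at sublinear and at proportional rank. At sublinear rank there is a discontinuous transition at an explicit value of $M/N$. Below it, optimal adapters condense on $(1+o(1))L$ units. Above it, they spread out and follow the leading singular directions of the gradient.

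## 1 Introduction

LoRA (Hu et al., 2022) adapts a frozen layer by adding a product $BA$ of rank at most $L$. In experiments it often learns less and forgets less than full fine-tuning, whose updates have much higher rank (Biderman et al., 2024). It also finds solutions with a different spectral structure (Shuttleworth et al., 2024). These observations concern an *under-ranked* adapter, one that cannot represent the whole update and has to select a part of it. That selection decides which old features survive.

Marchetta et al. (2026) study the question in a two-task teacher–student model. They derive equations for the overlaps and integrate them numerically. In their main regime, transfer and forgetting both grow with $L$ below the teacher width. They also compare LoRA with explicit masks that confine the update to chosen units, and conclude that a rank constraint does not by itself control where the update falls. Their comparison suggests a question: *is limiting the rank of an update really different from limiting the number of units it changes?*

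For a linear layer the two are different. The best adapter is a truncated singular value decomposition, which has no preference for the basis of hidden units. We show that a nonlinearity creates such a preference. In the models below, a unit gives increasing returns on the share of the adapter that it receives, so the adapter tends to concentrate. Chance correlations between units act in the opposite direction, since they let one adapter direction help many units at once. We solve this competition for a vector-output version of the two-task model, defined in Section 3, without linearizing the network.

**Main contributions.**

- **The under-ranked landscape.** For orthogonal teacher units, every second-order stationary point is a mask on exactly $L$ units. This holds at every width $M$ and rank $L\le M$ (Theorem 1). For leaky ReLUs with positive slope, gradient flow reaches a mask from almost every initialization (Theorem 2).
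- **A localization transition.** For random teachers with $M/N\to\gamma$ and $L=o(N)$, we find the optimal transfer and a threshold $\gamma_c$ that separates localized from spectral optimal adapters (Theorem 3). For $L$ proportional to $N$ we give an exact variational formula for the optimal transfer (Theorem 4).
- **Consequences for forgetting.** For leaky ReLUs and orthogonal teachers, we identify the stable masks, exhibit exponentially many spurious local minima, and compute forgetting at matched transfer (Section 5).

## 2 Related Work

**Landscape and dynamics of LoRA.** Landscape guarantees for LoRA typically need a rank large enough to represent a minimizer, exactly or approximately (Jang et al., 2024; Kim et al., 2025; B. Zhang et al., 2026). Beyond the kernel regime, Dayi and Chen (2024) learn a rank-one shift with one factor frozen. Y. Zhang et al. (2025) learn a low-rank shift of a ReLU layer from a spectral initialization. Below the target rank, Zeng and Lee (2024) bound the approximation error, and the quadratic case is governed by the Eckart–Young theorem (Baldi and Hornik, 1989; Rushka and Klabjan, 2026). We know of no earlier classification of all second-order stationary points of under-ranked LoRA in a nonlinear layer.

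**Continual learning with LoRA.** The correlated teachers come from Lee et al. (2021) and Marchetta et al. (2026), and we take the comparison at matched transfer from the latter. Steele (2026) relates forgetting to angles between task subspaces, and Xu et al. (2026) relate it to margins. Here it is determined by which units the trained adapter changes.

**Capacity allocation and localization.** The principle that increasing returns on a fractional dimension lead to all-or-nothing allocations is due to Scherlis et al. (2022), building on Elhage et al. (2022). They work it out for the optimum of a quadratic model. Our leverage scores play the role of their capacities. Kögler et al. (2024) find a transition between rotation-invariant and permutation-like solutions in autoencoders, driven by data sparsity. Chen and Sen (2023) study localized and delocalized maximizers of Gaussian quadratic forms on $\ell_p$ spheres. Our transition is driven by the aspect ratio of the adapted layer.

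## 3 Under-Ranked LoRA in Continual Learning: Problem Setting

**Teachers and task similarity.** Inputs are $\xi\sim\mathcal N(0,I_N)$, with $N\ge3$. The targets of Task 1 and Task 2 are

$$
y^\dagger=\sum_{m=1}^M v_m\,g(e_m\cdot\xi),\qquad
y^\ddagger=\sum_{m=1}^M v_m\,g(t_m\cdot\xi),\qquad
t_m=c_me_m+\sqrt{1-c_m^2}\,z_m .
$$

Each pair $(e_m,z_m)$ is orthonormal and spans a plane $\mathcal P_m$, with orthogonal projection $Q_m$. The readouts $v_m$ are mutually orthogonal vectors. We call $\omega_m=|v_m|^2>0$ the importance of unit $m$. We use two geometries.

- *Orthogonal teachers.* The planes $\mathcal P_m$ are mutually orthogonal. This is the geometry that Marchetta et al. obtain as $N\to\infty$ at fixed $M$.
- *Random teachers.* The pairs $(e_m,z_m)$ are independent and uniformly distributed, with $c_m=c$ and $\omega_m=1$.

**Student and adapter.** The student has $M$ units and has learned Task 1, so its frozen weight matrix $J_s$ has rows $e_m$. On Task 2 it uses $J=J_s+\Delta$, where $\Delta=BA$, $B\in\mathbb R^{M\times L}$ and $A\in\mathbb R^{L\times N}$. The rows of $J$ are $w_m=e_m+\Delta_m$. Half the mean squared error on each task is

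$$
\epsilon^\dagger=\sum_m\omega_m\,\ell(w_m,e_m),\qquad
\epsilon^\ddagger=\sum_m\omega_m\,\ell(w_m,t_m),
$$

with $\ell$ given below. Marchetta et al. have a scalar output and spare units. In our version the units interact only through the adapter.

**Two models of a unit.** Write $\rho=|w|$, and let $\theta$ be the angle between $w$ and $t$.

In the *ReLU model*, $g(x)=\sqrt{2/(1+a^2)}\,\max(x,ax)$ with $0\le a<1$, and $c_m\in[0,1)$. The student outputs $\sum_m v_m\,g(w_m\cdot\xi)$. The arc-cosine kernel (Cho and Saul, 2009) gives

$$
\ell(w,t)=\tfrac12|w-t|^2-k\rho\,(\sin\theta-\theta\cos\theta),\qquad
k=\frac{(1-a)^2}{\pi(1+a^2)}\in\Big(0,\frac1\pi\Big]. \tag{1}
$$

In the *normalized model*, $c_m\in(0,1)$, and $g$ is smooth and not affine, with $g'>0$. Under the standard Gaussian, $g$ has mean zero and variance one, and $g'$ and $g''$ are square integrable. The student outputs $\sum_m v_mh_m\,g(w_m\cdot\xi/|w_m|)$, with task-specific scalars $h_m$ set to their optimal values. In terms of the Hermite coefficients $\hat g_j$,

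$$
\ell(w,t)=\tfrac12\big(1-K(\cos\theta)^2\big),\qquad K(x)=\sum_{j\ge1}\hat g_j^2x^j . \tag{2}
$$

This model includes the error function, suitably rescaled.

**Transfer and forgetting.** We set

$$
T=\epsilon^\ddagger(J_s)-\epsilon^\ddagger(J),\qquad F=\epsilon^\dagger(J),
$$

and write $T_m$ for the contribution of unit $m$ to $T$. We use differences rather than logarithms because $\epsilon^\dagger(J_s)=0$.

## 4 A Theory of Adapter Localization

**The gain curve of one unit.** Fix a unit, drop its index, and put $\ell_0=\ell(e,t)$. Only the in-plane part of a displacement $\delta$ carries information about the unit's target. The best gain from a displacement that has a fraction $p$ of its energy in the plane is

$$
\Gamma(p)=\sup\big\{\ell_0-\ell(e+\delta,t):\ |Q\delta|^2=p\,|\delta|^2\big\},\qquad 0\le p\le1 .
$$

Appendix A shows that in both models $\Gamma$ is continuous, increasing and *strictly convex*, with $\Gamma(0)=0$ and $\Gamma(1)=\ell_0$. Its initial slope $\sigma_0=\Gamma'(0)$ is therefore smaller than $\ell_0$. In the ReLU model,

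$$
\sigma_0=\frac{|\nabla_w\ell(e,t)|^2}{2\alpha_0},\qquad \alpha_0=1-k\sqrt{1-c^2}.
$$

In the normalized model, with $\Phi(x)=K(\sqrt x)^2$,

$$
\Gamma(p)=\tfrac12\big[\Phi\big(c^2+(1-c^2)p\big)-\Phi(c^2)\big]. \tag{3}
$$

**Orthogonal teachers: the landscape.** An adapter is a *mask on $\mathcal S$* if $\Delta_m=0$ for $m\notin\mathcal S$ and $w_m=t_m$ for $m\in\mathcal S$. In the normalized model the second condition is replaced by $w_m\in\mathbb Rt_m\setminus\{0\}$.

The loss is $C^2$ in $(B,A)$ wherever $J$ has no zero row. A *second-order stationary point* is a point of this set with zero gradient and positive semidefinite Hessian.

**Theorem 1.** *Consider orthogonal teachers and $1\le L\le M$, in either model. At every second-order stationary point of $\epsilon^\ddagger$, the adapter $BA$ is a mask on exactly $L$ units. In the ReLU model, every local minimum is such a point.*

The importances and similarities may vary between units, and no regularizer is present. An arbitrarily weak nonlinearity suffices. For comparison, take linear units ($a=1$) with equal $\omega_m$ and $c_m$. Multiplying the full update on the left by any rank-$L$ orthogonal projection then gives a minimizer, and almost all of these change every unit. For every $a<1$, only the $\binom ML$ coordinate projections remain.

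**Orthogonal teachers: training.** Consider the gradient flow

$$
\dot B=-\eta_B\nabla_B\epsilon^\ddagger,\qquad \dot A=-\eta_A\nabla_A\epsilon^\ddagger,\qquad \eta_A,\eta_B>0. \tag{4}
$$

**Theorem 2.** *Consider orthogonal teachers, $1\le L\le M$, and the ReLU model with $0<a<1$. For Lebesgue-almost every initial pair $(B,A)$, the flow (4) exists for all time and converges. The limiting adapter is a mask on exactly $L$ units.*

The conclusion thus holds almost surely if arbitrarily small Gaussian noise is added to both factors of any standard initialization.

**Random teachers: the transition.** Now let $M/N\to\gamma\in(0,\infty)$, and let $T^\star$ be the supremum of $T$ over adapters of rank at most $L$. Define

$$
V(p)=\Gamma(p)+\sigma_0\big(\sqrt\gamma+\sqrt{1-p}\big)^2,\qquad
\sqrt{\gamma_c}=\sup_{0<p\le1}\frac{\Gamma(p)-\sigma_0p}{2\sigma_0\,(1-\sqrt{1-p})}. \tag{5}
$$

The function $V$ describes one adapter direction that devotes a fraction $p$ of itself to a single unit. The first term is the gain of that unit. The second is the total gain of all the others.

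We describe an adapter by two observables. The first is the number $N_\eta$ of units with $T_m>\eta$. For the second, let $\Pi$ be a rank-$L$ orthogonal projection whose range contains the rows of $\Delta$, and put $G_0=\nabla_J\epsilon^\ddagger(J_s)$. The *gradient alignment* is

$$
\mathcal A=\frac{\|G_0\Pi\|_F^2}{\text{sum of the $L$ largest squared singular values of }G_0}\in[0,1].
$$

**Theorem 3.** *Consider random teachers in either model, with $N\to\infty$, $M/N\to\gamma$ and $1\le L=o(N)$. All limits are in probability. Then*

$$
T^\star/L\longrightarrow\max_{0\le p\le1}V(p).
$$

*Moreover, every sequence of adapters with $T\ge T^\star-o(L)$ satisfies the following.*

1. *If $\gamma<\gamma_c$, the smallest maximizer $p_*$ of $V$ is positive, and $N_\eta/L\to1$ for every $0<\eta<\Gamma(p_*)$. Also*
$$
\mathcal A\le\frac{1+\gamma+2\sqrt{\gamma(1-p_*)}}{(1+\sqrt\gamma)^2}+o(1),
$$
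*so $\mathcal A$ stays bounded away from $1$.*
2. *If $\gamma>\gamma_c$, then $N_\eta/L\to0$ for every $\eta>0$, and $\mathcal A\to1$. In the ReLU model, exact optimizers also satisfy $F/T\to1/\alpha_0$.*

At fixed rank, $N_\eta$ therefore equals $L$ in the first phase and $0$ in the second, with probability tending to one. The transition is discontinuous. Indeed, $V(p_*)>V(0)$ forces $\Gamma(p_*)-\sigma_0p_*>\sigma_0\sqrt\gamma\,p_*$, while $\Gamma(p)-\sigma_0p=o(p)$. Hence $p_*$ stays away from zero as $\gamma\uparrow\gamma_c$.

The leading singular directions of $G_0$ are used to initialize LoRA (Wang et al., 2024; Y. Zhang et al., 2025). Theorem 3 shows that optimal adapters align with them above $\gamma_c$ and must leave them below $\gamma_c$.

Taking $p=1$ in (5) bounds $\gamma_c$ from below. The inequalities $\Gamma(p)\le p\ell_0$ and $1-\sqrt{1-p}\ge p/2$ bound it from above:

$$
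0<\tfrac14\,(\ell_0/\sigma_0-1)^2\le\gamma_c\le(\ell_0/\sigma_0-1)^2 .
$$

Both phases always exist, but their sizes depend strongly on the unit. At $c=1/2$, the ReLU has $0.0068<\gamma_c<0.028$. The normalized unit with $g(x)\propto e^{2x}-e^2$ has $\gamma_c>20$.

**Random teachers: proportional rank.** Let $\nu$ be a finitely supported probability measure on $[0,\infty)$. Let $\mathrm{MP}_{\gamma,\nu}$ be the Marchenko–Pastur law whose Stieltjes transform $\mathfrak m(z)$ solves

$$
z=-\frac1{\mathfrak m}+\gamma\int\frac{\sigma}{1+\sigma\mathfrak m}\,\nu(d\sigma).
$$

Put

$$
\mathcal K_\lambda(\nu)=\min_{\mu\ge0}\Big\{\lambda\mu+\int(x-\mu)_+\,\mathrm{MP}_{\gamma,\nu}(dx)\Big\},\qquad
\Gamma^*(\sigma)=\max_{0\le p\le1}\{\sigma p-\Gamma(p)\}.
$$

**Theorem 4.** *Consider random teachers in either model, with $M/N\to\gamma$ and $L/N\to\lambda\in(0,1)$. Then, in probability,*

$$
\frac{T^\star}{N}\longrightarrow\sup_\nu\Big\{\mathcal K_\lambda(\nu)-\gamma\int\Gamma^*\,d\nu\Big\}. \tag{6}
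$$

The order parameter $\nu$ is the distribution of marginal returns across units. Point masses treat all units alike, and their best value is $\gamma\,\Gamma(\bar p)$, where $\bar p=\mathcal K_\lambda(\delta_1)/\gamma\le(\lambda/\gamma)(1+\sqrt\gamma)^2$. For $\lambda<\gamma$, a mask achieves $\lambda\ell_0$. By strict convexity of $\Gamma$, point masses are therefore suboptimal at every fixed $L/M<1$ once $\gamma$ is small.

## 5 Stability and Plasticity of a Localized Adapter

This section concerns the ReLU model with orthogonal teachers, a common similarity $c$, and $1\le L<M$.

### 5.1 Which Units Are Overwritten

**Proposition 5.** *Let $\chi=\sigma_0/(1-c)$. Then $0<\chi<1$. A mask on a set $\mathcal S$ of size $L$ is a local minimum if*

$$
\min_{i\in\mathcal S}\omega_i>\chi\,\max_{j\notin\mathcal S}\omega_j .
$$

*If the reverse strict inequality holds, it is not second-order stationary.*

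For the ReLU at $c=1/2$, $\chi\approx0.67$. Suppose the importances are distinct and $\min_m\omega_m>\chi\max_m\omega_m$. Then all $\binom ML$ masks are local minima and only one is global. A linear layer has no spurious local minima at any rank.

The masking rule of Marchetta et al. protects the most important units. Here the two tasks share their importances, and LoRA selects in the opposite direction. Every unit it overwrites is at least $\chi$ times as important as every unit it spares.

### 5.2 Rank and Forgetting at Matched Transfer

**Corollary 6.** *Let all $\omega_m=1$. At every second-order stationary point,*

$$
T=F=L\,\ell_0 .
$$

*Run gradient flow on all of $J$ from $J_s$ until it first reaches this transfer, and let $F_{\rm full}$ be its forgetting. Then, for fixed $a$ and $c$,*

$$
\frac{F}{F_{\rm full}}=\Big(\frac{4\alpha_0\sigma_0}{\ell_0}+o(1)\Big)\frac ML\qquad\text{as }L/M\to0 .
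$$

Learning Task 2 completely gives $T=F=M\ell_0$. So LoRA learns less and forgets less by the same factor $L/M$. At equal transfer, however, early-stopped full fine-tuning is far more stable. It moves every unit a little, and small movements cost only quadratically on Task 1.

## 6 Discussion and Conclusions

For orthogonal teacher units, a rank budget acts as a budget of units. The adapter preserves $M-L$ old features exactly and replaces the rest. With random teachers and sublinear rank, optimal adapters keep singling out about $L$ units up to a critical aspect ratio, beyond which they become spectral.

The results have definite limits. They concern population losses, orthogonal readouts and a specialized student without spare units. They do not cover the scalar-output committee machine, where units also interact through the output. Theorem 2 treats gradient flow, and it excludes the slope $a=0$ and a null set of initializations. Theorems 3 and 4 describe optimal adapters. Whether training finds the localized optimum for random teachers, or stays in a spectral state, remains open.

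## Appendix A: The Gain of a Single Unit

Write $\ell(w)=\ell(w,t)=\Lambda(u,q)$, where $u=w\cdot t$ and $q=\rho^2$. For $w\ne0$,

$$
\nabla\ell=\alpha w-\beta t,\qquad \alpha=2\partial_q\Lambda,\qquad\beta=-\partial_u\Lambda .
$$

In the ReLU model, differentiating (1) gives (compare Safran and Shamir, 2018)

$$
\alpha=1-\frac{k\sin\theta}{\rho},\qquad \beta=1-k\theta,\qquad
\nabla^2\ell=I-\frac{k\sin\theta}{\rho}\big(I-\hat w\hat w^T+\hat\theta\hat\theta^T\big). \tag{7}
$$

Here $\hat w=w/\rho$, and $\hat\theta$ is a unit vector in $\mathrm{span}(w,t)$ orthogonal to $w$. The Hessian extends continuously to $\sin\theta=0$. The triangle inequality in $L^2$ also gives $\ell\ge\frac12(\rho-1)^2$.

In the normalized model,

$$
\beta=K(\cos\theta)K'(\cos\theta)/\rho,\qquad \alpha=\beta u/q . \tag{8}
$$

For standard Gaussians $X,Y$ of correlation $x$, we have $K'(x)=\mathbb E\,g'(X)g'(Y)>0$. Since $K(0)=0$, the coefficient $\alpha$ vanishes only when $u=0$.

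For $r\in\mathbb R$ and $x\in[0,1]$, define

$$
\varphi_r(x)=\Lambda\big((1-x)c+xr,\ 1-x+xr^2\big).
$$

With $d=rt-e$, this is the value of $\ell(e+\delta)$ whenever

$$
Q\delta=x\,d\quad\text{and}\quad|\delta|^2=x\,|d|^2. \tag{9}
$$

By Jensen's inequality these states satisfy $q-u^2\ge(1-x)(1-c^2)$, so $0<\theta<\pi$ when $x<1$. Call $(p,r)$ *self-consistent* if $0<p<1$ and, at the state $x=p$, we have $\alpha\neq0$ and $r=\beta/\alpha$.

**Lemma A.** *The following hold in both models.*

1. *If $(p,r)$ is self-consistent, then $r>0$ and $\varphi_r''<0$ on $(0,1)$.*
2. *For every $p\in(0,1)$ there is a self-consistent pair $(p,r)$ such that $\Gamma\ge\ell_0-\varphi_r$ on $[0,1]$, with equality at $p$. The function $\Gamma$ is continuous, increasing and strictly convex, with $\Gamma(0)=0$ and $\Gamma(1)=\ell_0$.*
3. *Let $n\in\mathcal P$ be a unit vector parallel to $\nabla\ell(e)$. For an orthogonal projection $\Pi$, put $p=\|Q\Pi Q\|$ and $\mathcal G(\Pi)=\sup_{\delta\in\operatorname{ran}\Pi}\{\ell_0-\ell(e+\delta)\}$. Then $\mathcal G(\Pi)\le\Gamma(p)$, and*
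$$
\mathcal G(\Pi)=\sigma_0|\Pi n|^2+o(p)\qquad(p\to0),
$$
*uniformly in $\Pi$ and $N$. In the ReLU model, a maximizer $\delta$ satisfies $|\delta|^2\le Cp$ and $|\delta|^2=2\mathcal G(\Pi)/\alpha_0+o(p)$.*

*Proof for the ReLU model.* **Part 1.** We first work at the state $x=p$, where $\beta>0$ and $\rho^2$ is a convex combination of $1$ and $r^2$.

Suppose $\alpha<0$. Then $\rho<1$, hence $|r|\le\rho$, and

$$
1-k\theta=|r\alpha|\le k\sin\theta-\rho .
$$

This contradicts $k(\theta+\sin\theta)\le1$. So $\alpha>0$, $r>0$, $u\ge0$ and $\theta\le\pi/2$.

If $r>1$, then $\rho\ge1$, so $\alpha\ge\beta$ and $r\le1$, a contradiction. Thus $r\le\rho\le1$.

Put $\kappa=1-\cos\theta\in(0,1]$. Convexity of $1-\cos$ on $[0,\pi/2]$ gives $\theta-\sin\theta\le\theta\kappa/2\le\pi\kappa/4$. Since $\alpha\le1-k\sin\theta$,

$$
1-r\le\frac{k(\theta-\sin\theta)}{1-k\sin\theta}\le\frac{\pi\kappa}{4(\pi-1)}\le\frac{2\kappa}5 .
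$$

In particular $r\ge3/5$. Also $(1-p)(r-c)=r-u\ge r-\cos\theta\ge3\kappa/5$. Therefore

$$
r-c\ge\frac{3\kappa}5>\frac{2\kappa}{5}\cdot\frac43\ge(1-r)\,\frac{1+r}{2r}. \tag{10}
$$

Now let $x\in(0,1)$ be arbitrary, and let primes denote derivatives in $x$. By (1),

$$
\Lambda=\frac{q+1}2-u-k\rho\,\psi(u/\rho),\qquad \psi(y)=\sqrt{1-y^2}-y\arccos y .
$$

Both $u$ and $q$ are affine in $x$, so $\rho''=-\rho'^2/\rho$, and

$$
\varphi_r''=-\frac{k}{\rho\sin\theta}\Big[(u'-\rho'\cos\theta)^2-\rho'^2\sin^2\theta\Big].
$$

Here $u'=r-c$, $\rho'=-(1-r^2)/(2\rho)\le0$, $\rho\ge r$ and $\cos\theta\ge0$. By (10), $u'>|\rho'|$, so the bracket is positive.

**Part 2.** Write $\delta=\tau(\sqrt p\,y+\sqrt{1-p}\,y_\perp)$, with unit vectors $y\in\mathcal P$ and $y_\perp\perp\mathcal P$. The loss does not depend on $y_\perp$, and coercivity confines $\tau$ to a compact interval. So the supremum defining $\Gamma$ is attained and is continuous in $p$.

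For $\delta\perp\mathcal P$ we have $u=c$ and $q=1+|\delta|^2$. Since $\alpha\ge1-1/\pi$ when $q\ge1$,

$$
\ell(e+\delta)-\ell_0\ge\tfrac12(1-1/\pi)\,|\delta|^2 . \tag{11}
$$

Thus $\Gamma(0)=0$. Taking $\delta=t-e$ gives $\Gamma(1)=\ell_0$.

For $0<p<1$, parametrize $Q\delta=p(f-e)$ with $f\in\mathcal P$. Then $u=(1-p)c+p\,f\cdot t$ and $q=1-p+p|f|^2$, and again $q>u^2$. An optimal $f$ satisfies $\alpha f=\beta t$. As $\beta>0$, we get $\alpha\ne0$ and $f=rt$ with $(p,r)$ self-consistent.

By (9), $\Gamma\ge\ell_0-\varphi_r$ everywhere. So at each interior point, $\Gamma$ is touched from below by a strictly convex function, which makes it strictly convex. Being nonnegative and zero at $0$, it is increasing.

**Part 3.** Every $\delta\in\operatorname{ran}\Pi$ has $|Q\delta|^2\le p|\delta|^2$, so $\mathcal G(\Pi)\le\Gamma(p)$.

Displacements with nonnegative gain are bounded, and $\ell$ is Lipschitz on bounded sets. For such $\delta$, applying (11) to $(I-Q)\delta$ gives $|\delta|^2\le C|Q\delta|\le C\sqrt p\,|\delta|$. Hence $|\delta|^2=O(p)$.

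By (7), $\nabla^2\ell(e)$ is $\alpha_0I$ plus a matrix supported on $\mathcal P$. For $\delta\in\operatorname{ran}\Pi$ with $|\delta|^2=O(p)$, it follows that

$$
\ell_0-\ell(e+\delta)=\frac{|\Pi\nabla\ell(e)|^2}{2\alpha_0}-\frac{\alpha_0}2\Big|\delta+\frac{\Pi\nabla\ell(e)}{\alpha_0}\Big|^2+o(p).
$$

This proves the remaining claims. The error term is uniform in $N$ because $\ell$ depends only on $(u,q)$. Maximizing over rank-one $\Pi$ identifies $\Gamma'(0)$ with the stated value of $\sigma_0$. ∎

*Proof for the normalized model.* By (8), self-consistency means $ru=q$, which reduces to $r=1/c$. Along this segment $q=u/c$ and $\cos^2\theta=c^2+(1-c^2)x$. The function

$$
\Phi(y)=\sum_{i,j\ge1}\hat g_i^2\hat g_j^2\,y^{(i+j)/2}
$$

has $\Phi''>0$ on $(0,1)$ because $g$ is not affine. This proves Part 1.

If $|\Pi e|<1$, the projection of $t$ onto $\mathrm{span}(e,\operatorname{ran}\Pi)$ has squared norm

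$$
c^2+(1-c^2)\Big(|\Pi z|^2+\frac{(\Pi e\cdot\Pi z)^2}{1-|\Pi e|^2}\Big). \tag{12}
$$

This bounds $\cos^2\theta$ on $e+\operatorname{ran}\Pi$.

Suppose $\Pi$ projects onto a unit vector with coordinates $(y_1,y_2)$ along $(e,z)$, where $y_1^2+y_2^2=p<1$. The bracket in (12) is then $y_2^2/(1-y_1^2)\le p$. Since $K(y)^2\le\Phi(y^2)$, we get the upper bound in (3), and $r=1/c$ attains it. The case $p=1$ is immediate. This proves Part 2, and $\mathcal G(\Pi)\le\Gamma(p)$ follows as before.

For small $p$, the projection of $t$ has coefficient $c+O(p)>0$ on $e$. It is therefore a positive multiple of a point of $e+\operatorname{ran}\Pi$, and (12) is attained with $\cos\theta>0$. The bracket equals $|\Pi z|^2+O(p^2)$, and $n=\pm z$ by (8). Part 3 follows. ∎

## Appendix B: Proof of Theorem 1

The first step is algebraic and does not depend on the activation.

**Lemma B.** *Consider orthogonal teachers. Let $G$ have rows $G_m=\omega_m(\alpha_mw_m-\beta_mt_m)$ for some real numbers $\alpha_m,\beta_m$, and suppose $B^TG=0$ and $GA^T=0$. Let $\Pi$ project onto the row space of $\Delta=BA$.*

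1. *If $\alpha_m=0$ and $\beta_m\ne0$, then $\Delta_m=0$.*
2. *If all $\alpha_m\neq0$, put $r_m=\beta_m/\alpha_m$ and $d_m=r_mt_m-e_m$. Then $\Delta_m=\Pi d_m$, and $\operatorname{ran}\Pi\subset\mathcal D:=\mathrm{span}(d_1,\dots,d_M)$.*

*Proof.* Write $G_j=\omega_j\alpha_j\Delta_j-y_j$, where the vectors $y_j=\omega_j(\beta_jt_j-\alpha_je_j)$ are mutually orthogonal. From $G\Delta^T=0$ we get $\Pi G_j=0$. Hence

$$
\omega_j\alpha_j\Delta_j=\Pi y_j,\qquad G_j=-(I-\Pi)y_j .
$$

The equation $\Delta^TG=0$ becomes

$$
\sum_j\Delta_j\,y_j^T(I-\Pi)=0. \tag{13}
$$

In case 1, $\Pi y_m=0$ and $y_m\ne0$. Applying (13) to $y_m$ gives $|y_m|^2\Delta_m=0$.

In case 2, $y_j=\omega_j\alpha_jd_j$, so $\Delta_j=\Pi d_j$. Equation (13) reads $\Pi\Sigma(I-\Pi)=0$, where $\Sigma=\sum_j\omega_j\alpha_jd_jd_j^T$. Since $\Sigma$ is symmetric, $\Pi$ commutes with it and preserves its range, which is $\mathcal D$. Finally, $\operatorname{ran}\Pi$ is spanned by the vectors $\Pi d_j$. ∎

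Let $\Pi'$ be any orthogonal projection with range in $\mathcal D$, and put $\hat d_m=d_m/|d_m|$. The vectors $d_j$ with $j\ne m$ are orthogonal to $\mathcal P_m$. Therefore

$$
\delta=\Pi'd_m\ \text{ satisfies (9) with }\ x=|\Pi'\hat d_m|^2. \tag{14}
$$

Now let $(B,A)$ be second-order stationary. Lemma B applies to $G=\nabla_J\epsilon^\ddagger$.

**No $\alpha_m$ vanishes.** In the ReLU model, $\alpha_m=0$ implies $\sin\theta_m>0$ and so $\beta_m>0$. Lemma B then gives $w_m=e_m$, where $\alpha_m>0$, a contradiction.

In the normalized model, $\alpha_m=0$ implies $u_m=0$, that is, $\Delta_m\cdot t_m=-c_m$. Multiplying row $m$ of $B$ by $1+\tau$ changes the loss by

$$
-\frac{\omega_mK'(0)^2c_m^2}{2q_m}\,\tau^2+o(\tau^2),
$$

which contradicts second-order stationarity.

**No unit has a fractional share.** By Lemma B, the matrix $P_{ij}=\hat d_i\cdot\Pi\hat d_j$ is an orthogonal projection of $\mathbb R^M$. Put $p_i=P_{ii}$, so that $\sum_{j\ne i}P_{ij}^2=p_i(1-p_i)$.

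Suppose $0<p_m<1$. Then $P_{mj}\ne0$ for some $j\neq m$, and consequently $0<p_j<1$. By (14), the pairs $(p_m,r_m)$ and $(p_j,r_j)$ are self-consistent.

Let $R_\tau$ be the rotation by angle $\tau$ in $\mathrm{span}(\hat d_m,\hat d_j)$. Let $D$ have rows $d_i$, and consider

$$
\Delta(\tau)=D\,R_\tau\Pi R_\tau^T=(DR_\tau D^+B)(AR_\tau^T).
$$

The second equality holds because $R_\tau$ preserves the row space of $D$ and $D\Pi=BA$. It shows that $\Delta(\tau)$ comes from a smooth curve of factors through $(B,A)$.

By (14), the loss on this curve is

$$
\sum_i\omega_i\,\varphi_{r_i}(p_i(\tau)),\qquad p_i(\tau)=|\Pi R_\tau^T\hat d_i|^2,
$$

where each $\varphi_{r_i}$ uses the similarity $c_i$. Only $p_m$ and $p_j$ vary. Their sum is constant, and $p_m'(0)=\pm2P_{mj}\neq0$. Stationarity forces $\omega_m\varphi_{r_m}'(p_m)=\omega_j\varphi_{r_j}'(p_j)$. The second derivative of the loss at $\tau=0$ is therefore

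$$
4P_{mj}^2\big[\omega_m\varphi_{r_m}''(p_m)+\omega_j\varphi_{r_j}''(p_j)\big].
$$

This is negative by Lemma A, a contradiction.

So every $p_m$ is $0$ or $1$, which means $w_m=e_m$ or $w_m=r_mt_m$. In the ReLU model the second case has $\sin\theta_m=0$, so $\alpha_m=1$ and $r_m=\beta_m\ge0$. Since $w_m\ne0$, we get $r_m>0$, then $\theta_m=0$, and finally $r_m=1$. Thus $\Delta$ is a mask on $\operatorname{rank}\Delta$ units.

**The whole rank is used.** Suppose $\operatorname{rank}\Delta<L$. Some unit is then untouched, so $G\neq0$. Choose vectors $b,y$ with $b^TGy<0$.

One of the two factors has rank below $L$. If $Bo=0$ for a unit vector $o\in\mathbb R^L$, then

$$
(B+\tau\,bo^T)(A+\tau s\,oy^T)=\Delta+\tau\,bo^TA+\tau^2s\,by^T .
$$

The second derivative of the loss along this curve is a constant plus $2s\,b^TGy$, which is negative for large $s$. The case $o^TA=0$ is symmetric.

**Local minima in the ReLU model have no zero row.** If $w_m=0$, multiplying row $m$ of $B$ by $1-\tau$ gives $w_m=\tau e_m$. For $\tau>0$,

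$$
\ell(\tau e_m,t_m)=\tfrac12-(1-\ell_0)\tau+\tfrac12\tau^2 .
$$

By (1), $\ell_0<1$, so the loss decreases. ∎

## Appendix C: Proof of Theorem 2

Rescaling $(B,A)\mapsto(sB,A/s)$ and time, we may take $\eta_A=\eta_B=1$. Write $X=(B,A)$ and $E(X)=\epsilon^\ddagger$. Let $\mathcal U$ be the open set on which $J$ has no zero row. The flow $\phi_\tau$ is locally well defined and $C^1$ on $\mathcal U$. It suffices to treat initial conditions in a fixed ball. Constants below may depend on that ball and on the model.

**Boundedness and volume.** The loss decreases and is coercive in $\Delta$, so $\Delta$ stays bounded. The matrix $B^TB-AA^T$ is conserved, and

$$
\|\Delta\|_F^2=\|AA^T\|_F^2+\operatorname{tr}\big[(B^TB-AA^T)AA^T\big].
$$

Hence all trajectories stay in a larger ball, on which $|\nabla E|\le C$.

Let $B_m$ be row $m$ of $B$, and put $Z=\sum_m\sin\theta_m/\rho_m$. By (7), $\nabla^2\ell\preceq I$ and $\operatorname{tr}\nabla^2\ell=N-Nk\sin\theta/\rho$. If $\rho_m\le1/2$, then $|\Delta_m|\ge1/2$, so $|B_m|$ is bounded below. Thus, for some $C_0>0$,

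$$
\operatorname{div}(-\nabla E)=-\sum_m\omega_m\Big[\operatorname{tr}\big(A\nabla^2\ell(w_m)A^T\big)+|B_m|^2\operatorname{tr}\nabla^2\ell(w_m)\Big]\ge C_0Z-C. \tag{15}
$$

By Liouville's formula, $\det D\phi_\tau\ge e^{-C\tau}$.

**Almost no trajectory leaves $\mathcal U$ in finite time.** We use a volume argument in the style of Aizenman (1978). Let $\mathcal V_\zeta$ be the part of the larger ball where $\min_m\rho_m<\zeta$, with $\zeta<1/2$. For fixed $B$, the condition $\rho_m<\zeta$ confines $A^TB_m/|B_m|$ to a ball of radius $C\zeta$ in $\mathbb R^N$. So $\mathcal V_\zeta$ has volume $O(\zeta^N)$.

A trajectory that starts outside $\mathcal V_\zeta$ and leaves $\mathcal U$ before time $\tau_0$ spends time at least $\zeta/C$ in $\mathcal V_\zeta$. Integrated over initial conditions, the time spent in $\mathcal V_\zeta$ before $\tau_0$ is at most $\tau_0e^{C\tau_0}\operatorname{vol}\mathcal V_\zeta$. The exceptional initial conditions therefore have measure $O(\zeta^{N-1})$. Letting $\zeta\to0$ shows that they form a null set.

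**Convergence.** The function $E$ is built from algebraic operations and $\arccos$, so it is definable in the o-minimal structure of globally subanalytic sets. Gradient trajectories of a definable $C^1$ function on a bounded open set have finite length (Kurdyka, 1998, Theorem 2). Every remaining trajectory thus has $\int_0^\infty|\nabla E|\,d\tau<\infty$ and converges to a point $X_\infty$.

**Almost no limit lies outside $\mathcal U$.** Suppose $X_\infty\notin\mathcal U$, and fix $R>0$. We claim that $|\nabla E|$ is bounded away from zero at all sufficiently late times at which $Z\le R$.

Otherwise there are times tending to infinity along which $\nabla E\to0$ and all $\alpha_m,\beta_m$ converge to finite limits. Lemma B applies at $X_\infty$ with these limits. They satisfy $\beta_m\ge1-k\pi>0$, because $a>0$.

A limit $\alpha_m=0$ would give $w_m=e_m$, where $\alpha_m$ is continuous and positive. So all $\alpha_m\ne0$ and all $r_m\ne0$. Then (14) gives

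$$
|w_m|^2=1-p_m+p_mr_m^2>0\quad\text{for every }m .
$$

This contradicts $X_\infty\notin\mathcal U$ and proves the claim.

Since the trajectory has finite length, the set of times with $Z\le R$ has finite measure. Taking $R$ large in (15) gives $\det D\phi_\tau\to\infty$. If this happened on a set of initial conditions of positive measure, Fatou's lemma would force the volume of its image to diverge. That is impossible inside a bounded ball.

**Conclusion.** Almost every trajectory converges to a stationary point in $\mathcal U$. At a stationary point whose Hessian has a negative eigenvalue, the derivative of the time-one map has an eigenvalue larger than one. For a $C^1$ local diffeomorphism, the initial conditions converging to such fixed points form a null set. This is the center-stable manifold argument of Lee et al. (2019). The limit is therefore second-order stationary for almost every initialization, and Theorem 1 applies. ∎

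## Appendix D: Proof of Theorem 3

### Random-matrix estimates

We use three standard facts (Vershynin, 2018, Chapters 4, 5 and 7). Let $W$ be an $n_1\times n_2$ standard Gaussian matrix.

- A $1$-Lipschitz function of $W$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.
- For $n_1\ge n_2$, all singular values of $W$ lie within $C(\sqrt{n_2}+s)$ of $\sqrt{n_1}$, except with probability at most $2e^{-s^2}$.
- For a set $\mathcal T$ of unit vectors and a standard Gaussian vector $h$, the Sudakov–Fernique inequality gives $\mathbb E\sup_{b\in\mathcal T}|Wb|\le\sqrt{n_1}+\mathbb E\sup_{b\in\mathcal T}h\cdot b$.

Complete the unit gradient direction $n_m$ to an orthonormal basis $(n_m,n_m')$ of $\mathcal P_m$. We may generate this basis by Gram–Schmidt from independent vectors $x_m,x_m'\sim\mathcal N(0,I/N)$. With high probability, the $2\times2$ changes of basis are $I+o(1)$ uniformly in $m$.

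Fix a sequence $h_N=o(N)$. For $H\subset\{1,\dots,M\}$, let $\Pi_H$ project onto the sum of the planes indexed by $H$. With probability tending to one, the following hold uniformly over $|H|\le h_N$.

- **(E1)** $\|\sum_{m\le M}Q_m\|\le C$.
- **(E2)** The Gram matrix of $(n_m,n_m')_{m\in H}$ is $I+o(1)$ in operator norm.
- **(E3)** For every unit vector $b$,
$$
\Big(\sum_{m\notin H}(n_m\cdot b)^2\Big)^{1/2}\le\sqrt\gamma+|(I-\Pi_H)b|+o(1).
$$

There are only $e^{o(N)}$ sets $H$, so (E1) and (E2) follow from the singular value bounds and a union bound.

For (E3), condition on the pairs in $H$. The unit vectors with $|(I-\Pi_H)b|\le s$ have Gaussian width at most $s\sqrt N+\sqrt{2|H|}$. Apply the third fact and concentration to the matrix with rows $\sqrt N x_m$, $m\notin H$. Then take a union bound over $H$ and over $s\in\{1/N,2/N,\dots,1\}$.

### Upper bound

Take any adapter, with projection $\Pi$ of rank $L$, and define the leverage scores $p_m=\|Q_m\Pi Q_m\|$. By (E1), $\sum_mp_m\le CL$. Call a unit *heavy* if $p_m>\sqrt{L/N}$. The set $H$ of heavy units has size at most $C\sqrt{LN}=o(N)$. Lemma A gives

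$$
T\le\sum_{m\in H}T_m+\sigma_0\sum_{m\notin H}|\Pi n_m|^2+o(L),\qquad T_m\le\Gamma(p_m). \tag{16}
$$

For $m\in H$, choose a unit vector $y_m\in\mathcal P_m$ with $|\Pi y_m|^2=p_m$. Let $Y$ have these columns. By (E2), $\|Y\|=1+o(1)$.

Let $b_1,\dots,b_L$ be an orthonormal basis of $\operatorname{ran}\Pi$ that diagonalizes $\Pi YY^T\Pi/\|Y\|^2$, with eigenvalues $\mu_l$. If $H$ is empty, take any orthonormal basis and $\mu_l=0$. Since $\mu_l\le|\Pi_Hb_l|^2$, (E3) gives

$$
\sum_{m\notin H}|\Pi n_m|^2\le\sum_{l=1}^L\big(\sqrt\gamma+\sqrt{1-\mu_l}\big)^2+o(L). \tag{17}
$$

The matrix $Y^T\Pi Y/\|Y\|^2$ has diagonal entries $\tilde p_m=p_m/\|Y\|^2$, and its nonzero eigenvalues are the nonzero $\mu_l$. After adding or removing zeros from that list, we can write $\tilde p_m=\sum_lO_{ml}\mu_l$ with $O$ doubly stochastic. Jensen's inequality and $\Gamma(0)=0$ give

$$
\sum_{m\in H}\Gamma(\tilde p_m)\le\sum_l\Gamma(\mu_l). \tag{18}
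$$

Replacing $\tilde p_m$ by $p_m$ on the left costs $o(L)$. Indeed, $\Gamma$ is Lipschitz on $[0,1/2]$ and uniformly continuous on $[0,1]$, while $\sum_mp_m\le CL$. Combining (16)–(18),

$$
T\le\sum_{l=1}^LV(\mu_l)+o(L)\le L\max V+o(L), \tag{19}
$$

uniformly over adapters.

### Lower bound

Fix $p\in(0,1)$ and an integer $j_0\ge2$. Take $r$ from Lemma A(2), and put $d_m=rt_m-e_m$ for $m\le L$. Complete each $\hat d_m$ to an orthonormal basis of $\mathcal P_m$. By (E2), symmetric orthonormalization of these $2L$ vectors moves each by $o(1)$. Let $V_0$ be the $N\times L$ matrix of the vectors obtained from the $\hat d_m$, and let $V_0'$ hold the other $L$.

Let $X$ have rows $x_m$ for $m>L$, restricted to the orthogonal complement of the columns of $V_0'$. We use a block version of Gaussian bidiagonalization (compare Silverstein, 1985). For $j=0,\dots,j_0-1$, take the polar decompositions

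$$
\Big(I-\sum_{i<j}U_iU_i^T\Big)XV_j=U_jR_j,\qquad
\Big(I-\sum_{i\le j}V_iV_i^T\Big)X^TU_j=V_{j+1}S_{j+1}.
$$

Conditionally on the earlier steps, each left-hand side is a fresh Gaussian block with $L$ columns and entries of variance $1/N$. The two blocks have $M-o(N)$ and $N-o(N)$ effective rows. Hence $R_j=\sqrt\gamma\,I+o(1)$ and $S_{j+1}=I+o(1)$ in operator norm. By construction,

$$
U_j^TX=R_jV_j^T+S_{j+1}V_{j+1}^T .
$$

Set $\varrho_j=\sqrt p\,(1-p)^{j/2}$ for $j<j_0$, and $\varrho_{j_0}=(1-p)^{j_0/2}$. Define

$$
A^T=\sum_{j=0}^{j_0}\varrho_jV_j,\qquad\Pi=A^TA .
$$

Since $\sum_j\varrho_j^2=1$, the rows of $A$ are orthonormal. For $j\le j_0-2$,

$$
U_j^TXA^T=\varrho_j\big(\sqrt\gamma+\sqrt{1-p}\big)I+o(1).
$$

Summing the squared Frobenius norms gives

$$
\sum_{m>L}|\Pi n_m|^2\ge L\big(\sqrt\gamma+\sqrt{1-p}\big)^2\big(1-(1-p)^{j_0-1}\big)-o(L). \tag{20}
$$

For $m\le L$, row $A_m$ has in-plane part $\sqrt p\,\hat d_m+o(1)$. By (9), the displacement $\sqrt p\,|d_m|A_m$ gains $\Gamma(p)-o(1)$.

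The other units all have small leverage. To see this, note that $A$ does not change when $X$ is multiplied on the left by an orthogonal matrix. So $XA^T$ has a uniformly distributed column space of dimension at most $L$, and it has bounded norm. Thus

$$
\max_{m>L}|\Pi x_m|^2=O\big((L+\log N)/N\big)
$$

with high probability. The same bound holds for the $x_m'$, which are independent of $\Pi$. Hence $\max_{m>L}p_m\to0$.

Choose the rows $m>L$ of $B$ optimally. By Lemma A(3), their total gain is $\sigma_0$ times the left side of (20), up to $o(L)$. Let $N\to\infty$, then $j_0\to\infty$, and optimize over $p$. Together with (19), this proves $T^\star/L\to\max V$.

### Structure of near-optimal adapters

From (5),

$$
V(p)-V(0)=\Gamma(p)-\sigma_0p-2\sigma_0\sqrt\gamma\,\big(1-\sqrt{1-p}\big). \tag{21}
$$

If $T\ge T^\star-o(L)$, each step leading to (19) loses only $o(L)$.

The rows of $G_0$ are parallel to the $n_m$ and have equal norms. The $L$ largest eigenvalues of $\sum_mn_mn_m^T$ all tend to $(1+\sqrt\gamma)^2$, by the Marchenko–Pastur law and (E3) with $H=\emptyset$. So

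$$
\mathcal A=\frac{\sum_m|\Pi n_m|^2}{L(1+\sqrt\gamma)^2}+o(1). \tag{22}
$$

**The case $\gamma<\gamma_c$.** By (21), $\max V>V(0)$, so $p_*>0$. Fix a small $\zeta>0$. Near-equality in (19) implies that all but $o(L)$ of $\mu_1,\dots,\mu_L$ are at least $p_*-\zeta$.

The gap in (18) is the sum, with weights $O_{ml}$, of the heights of $\Gamma(\mu_l)$ above a supporting line of $\Gamma$ at $\tilde p_m$. Rows with $\tilde p_m=1$ only involve $\mu_l=1$ and contribute zero. Each height is at least

$$
\Gamma(\mu_l)+\Gamma(\tilde p_m)-2\Gamma\Big(\frac{\mu_l+\tilde p_m}2\Big).
$$

By strict convexity and compactness, this is bounded below by a positive constant when $|\mu_l-\tilde p_m|>\zeta$. Therefore

$$
\sum_{m,l}O_{ml}\,\mathbf 1\{|\mu_l-\tilde p_m|>\zeta\}=o(L).
$$

The matrix $O$ is doubly stochastic, and at most $L$ of the $\mu_l$ are nonzero. It follows that at most $L+o(L)$ units have $\tilde p_m>\zeta$, and at least $L-o(L)$ have $\tilde p_m\ge p_*-2\zeta$.

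We also have $T_m\le\Gamma(p_m)$ for every $m$, and $\sum_{m\in H}(\Gamma(p_m)-T_m)=o(L)$. Given $0<\eta<\Gamma(p_*)$, choose $\zeta$ with $\Gamma(2\zeta)<\eta<\Gamma(p_*-2\zeta)$. Then $N_\eta=L+o(L)$.

Finally, $\sum_{m\in H}|\Pi n_m|^2\le\sum_l\mu_l+o(L)$. Adding (17) gives

$$
\sum_m|\Pi n_m|^2\le\sum_{l=1}^L\Big(1+\gamma+2\sqrt{\gamma(1-\mu_l)}\Big)+o(L).
$$

Use (22) and let $\zeta\to0$ to obtain the bound on $\mathcal A$.

**The case $\gamma>\gamma_c$.** By (21), $V(p)\le V(0)-\sigma_0(\sqrt\gamma-\sqrt{\gamma_c})\,p$. Near-equality in (19) then gives $\sum_l\mu_l=o(L)$, and hence $\sum_{m\in H}p_m=o(L)$.

Since $T_m\le\ell_0p_m$, we get $N_\eta=o(L)$. By (16), $\sum_m|\Pi n_m|^2\ge L(1+\sqrt\gamma)^2-o(L)$, so $\mathcal A\to1$.

In the ReLU model, exact optimizers exist by coercivity, and each of their rows attains $\mathcal G(\Pi)$. By (1), $\ell(e+\delta,e)\le\frac12|\delta|^2$, with asymptotic equality as $\delta\to0$. Lemma A(3) shows that the heavy units contribute $o(L)$ to both $F$ and $T$. Every other unit contributes $T_m/\alpha_0+o(p_m)$ to $F$. Thus $F=T/\alpha_0+o(L)$. ∎

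## Appendix E: Proof of Theorem 4

**Supporting lines.** For $p\in(0,1)$, take $r$ from Lemma A(2) and put $\sigma=-\varphi_r'(p)$. The tangent to the convex function $\ell_0-\varphi_r$ at $p$ lies below that function and supports $\Gamma$ at $p$. So $\sigma\ge0$ and

$$
\sigma x-\Gamma^*(\sigma)\le\ell_0-\varphi_r(x)\le\Gamma(x)\qquad(0\le x\le1). \tag{23}
$$

Call such slopes *admissible*. For any $\zeta>0$, a fine grid of values of $p$ gives finitely many admissible lines whose maximum is within $\zeta$ of $\Gamma$ on $[0,1]$.

Let $\Theta$ be the supremum in (6). Let $\Theta_{\rm adm}\le\Theta$ be the supremum restricted to measures supported on admissible slopes.

**Upper bound.** By Lemma A(3), $T^\star\le\max_\Pi\sum_m\Gamma(p_m)$, where $\Pi$ ranges over orthogonal projections of rank $L$.

Fix the finite family of lines above and a sufficiently fine finite net of angles. A *labeling* assigns to each unit a slope $\sigma_m$ from the family and a unit vector $y_m\in\mathcal P_m$ at one of these angles. Let $\mathrm{KF}_L$ denote the sum of the $L$ largest eigenvalues. Ky Fan's maximum principle gives

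$$
\max_\Pi\sum_m\Gamma(p_m)\le\max_{\text{labelings}}\Big\{\mathrm{KF}_L\Big(\sum_m\sigma_my_my_m^T\Big)-\sum_m\Gamma^*(\sigma_m)\Big\}+2\zeta M .
$$

Replace each $y_m$ by the corresponding combination of the Gaussian vectors $x_m,x_m'$ of Appendix D. This changes the right side by $o(N)$, uniformly over labelings. For a fixed labeling, the resulting matrix $Y$ with rows $y_m$ has independent $\mathcal N(0,1/N)$ entries.

The quantity

$$
\sqrt{\mathrm{KF}_L/N}=N^{-1/2}\max_\Pi\big\|\operatorname{diag}(\sqrt{\sigma_m})\,Y\Pi\big\|_F
$$

is $O(1/N)$-Lipschitz in the standard Gaussian matrix $\sqrt N\,Y$. A fixed deviation from its mean therefore has probability $e^{-\Omega(N^2)}$. There are only $e^{O(N)}$ labelings, so all of these quantities concentrate simultaneously.

The mean depends on the labeling only through the empirical distribution of the slopes. Along any sequence of labelings whose distributions converge to $\nu$, it tends to $\sqrt{\mathcal K_\lambda(\nu)}$. This follows from the theorem of Marchenko and Pastur (1967), by which the spectral distribution of $\sum_m\sigma_my_my_m^T$ tends to $\mathrm{MP}_{\gamma,\nu}$, together with the bound on the operator norm.

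Distributions on a finite set form a compact simplex. Passing to subsequences and then letting $\zeta\to0$, we obtain

$$
\frac{T^\star}N\le\frac1N\max_\Pi\sum_m\Gamma(p_m)\le\Theta_{\rm adm}+o(1). \tag{24}
$$

For any $\sigma_m\ge0$ we have $\Gamma(p_m)\ge\sigma_m|\Pi n_m|^2-\Gamma^*(\sigma_m)$. Assign slopes in the proportions of an arbitrary $\nu$ and maximize over $\Pi$. This shows that the middle term of (24) is at least $\Theta-o(1)$. Hence $\Theta=\Theta_{\rm adm}$.

**Lower bound.** Fix $\nu$ supported on finitely many admissible slopes, and assign these slopes to the units in the proportions of $\nu$. Let $r_m$ be the corresponding values in (23), and put $d_m=r_mt_m-e_m$. Let $\Pi$ project onto $L$ leading eigenvectors of $\sum_m\sigma_m\hat d_m\hat d_m^T$, and set $\Delta_m=\Pi d_m$.

Conditionally on all the $\hat d_j$, the second basis vector of $\mathcal P_m$ is uniform on the unit sphere of $\hat d_m^\perp$. With high probability, its inner product with $\Pi d_m$ is $o(1)$ uniformly in $m$. So $\Delta_m$ satisfies (9) up to $o(1)$, with $x=|\Pi\hat d_m|^2$. By (23),

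$$
T\ge\sum_m\big(\sigma_m|\Pi\hat d_m|^2-\Gamma^*(\sigma_m)\big)-o(N)
=N\Big(\mathcal K_\lambda(\nu)-\gamma\int\Gamma^*\,d\nu\Big)-o(N).
$$

Thus $T^\star/N\ge\Theta_{\rm adm}-o(1)$, which matches (24). ∎

## Appendix F: Proofs for Section 5

*Proof of Proposition 5.* Strict convexity of $\Gamma$ and (1) give $0<\sigma_0<\ell_0<1-c$, so $0<\chi<1$.

Put $d_i=t_i-e_i$, so that $|d_i|^2=2(1-c)$. The rank-$L$ matrices near the mask are parametrized by

$$
\Delta_i=d_i+y_i\quad(i\in\mathcal S),\qquad
\Delta_j=\sum_{i\in\mathcal S}X_{ji}\,(d_i+y_i)\quad(j\notin\mathcal S),
$$

with small $y_i\in\mathbb R^N$ and $X_{ji}\in\mathbb R$. This parametrization lifts smoothly to the factors.

By (7), the Hessian of $\ell$ is $I$ at $t_i$. At $e_j$ it acts as $\alpha_0I$ on $\mathcal P_j^\perp$. So the loss has no linear term, and its quadratic term is

$$
\sum_{i\in\mathcal S}\Big[\frac{\omega_i}2|y_i|^2+\sum_{j\notin\mathcal S}\omega_j\Big(X_{ji}\,\nabla\ell(e_j,t_j)\cdot y_i+\alpha_0(1-c)X_{ji}^2\Big)\Big].
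$$

Minimizing over $X$ leaves

$$
\frac12\sum_{i\in\mathcal S}\Big[\omega_i|y_i|^2-\chi\sum_{j\notin\mathcal S}\omega_j\,(n_j\cdot y_i)^2\Big].
$$

The $n_j$ are orthonormal. The form is therefore positive definite if $\omega_i>\chi\omega_j$ for all pairs, and it has a negative direction if $\omega_i<\chi\omega_j$ for some pair. ∎

*Proof of Corollary 6.* The first statement follows from Theorem 1 and $\ell(t,e)=\ell(e,t)=\ell_0$.

Under full fine-tuning, each unit follows $w(\tau)=e-\tau\nabla\ell(e,t)+O(\tau^2)$, where $|\nabla\ell(e,t)|^2=2\alpha_0\sigma_0$. Hence

$$
T=2M\alpha_0\sigma_0\,\tau\,(1+O(\tau)),\qquad
F_{\rm full}=M\alpha_0\sigma_0\,\tau^2\,(1+O(\tau)).
$$

Setting $T=L\ell_0$ gives $F_{\rm full}=(1+o(1))\,L^2\ell_0^2/(4M\alpha_0\sigma_0)$, and the stated ratio follows. ∎
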